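# What the Package Deal Guarantees an Uninformed Negotiator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies negotiation over several divisible issues when one agent does not know how its opponent weights them. We use the alternating-offers model of Fatima, Wooldridge, and Jennings, with additive utilities, a deadline, and a common discount factor. The uninformed agent makes the first and last offers, and we let first the deadline and then the agents' patience grow. If the issues are settled separately, each agent gets half of its total value. We ask what the uninformed agent gets in its worst perfect Bayesian equilibrium of the *package deal*, when beliefs after unexpected moves are unrestricted. If the opponent has at most two possible types, the agent still gets at least half. With three types and three issues, both agents can get arbitrarily close to nothing, because agreement is delayed until the pies have almost vanished. With two issues and any number of types, an uninformed agent that does not randomise gets at least $\sqrt2-1$, and this bound is tight for three types.

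## 1. Introduction

Agents who have several issues to settle must first decide how to discuss them. Two procedures lie at opposite extremes:

- *Separate negotiation*: each issue is settled on its own, in parallel with the others.
- *Package deal*: every offer covers all the issues and is accepted or rejected as a whole.

Only the second allows tradeoffs. Fatima, Wooldridge, and Jennings (2006) compare such procedures when the issues are shrinking pies and there is a deadline $n$. In their asymmetric setting, agent $b$ does not know which of $r$ weight vectors, or *types*, belongs to agent $a$. From one strategy profile they conclude that the package deal ends by period $\min(2r-1,n)$, is Pareto optimal, and is best for each agent (their Theorems 14 and 16 and Section 5.4).

However, in this model private information matters only when issues are bundled. On a single pie all types have the same preferences, so separate negotiation gives patient agents half each, at once, whatever $b$ believes. An agent that agrees to a package deal gives up this certainty. So we ask: *how much of its half can the uninformed agent be sure to keep?*

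One might expect the answer to be all of it. Agent $b$ would get at least half against each type if the type were known. Moreover, in bargaining over a price, every equilibrium price lies between the complete information prices for the extreme types (Grossman & Perry, 1986). We show that the corresponding lower bound survives bundling for two types and fails for three.

Our results assume a common discount factor, patient agents, a distant deadline, and that $b$ makes the first and last offers. They concern perfect Bayesian equilibria with unrestricted beliefs after unexpected moves. Table 1 summarises them.

| | One issue | Two issues | Three or more issues |
|---|---|---|---|
| At most two types | $1/2$ | $1/2$ | $1/2$ |
| Three or more types | $1/2$ | $\sqrt2-1$ | $0$ |

Table 1: The share that the package deal guarantees $b$, in the worst case over instances and over equilibria in which $b$ does not randomise. If $b$ may randomise, the entry $\sqrt2-1$ is proved only as an upper bound and the others are unchanged.

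In more detail, we make three contributions.

1. *Two types are safe.* In every equilibrium, $b$ gets at least its complete information payoff against the tougher type (Theorem 3).
2. *Three types can destroy almost everything.* There are instances with three types and three issues, and equilibria of them, in which both agents get almost nothing (Theorem 6). So none of the three conclusions above holds for all equilibria. Under explicit conditions on the weights, and with more types, an arbitrarily small doubt is enough for $b$ to lose almost its whole share (Theorem 7).
3. *Two issues limit the loss.* If $b$ does not randomise and its larger weight is $\beta_1$, its guarantee in the worst case over priors is exactly $\beta_1+1/(2\beta_1)-1$ (Theorems 8 and 9).

The paper proceeds as follows. Section 2 gives the model, and Section 3 gives $b$'s best case. Sections 4, 5, and 6 treat two types, three or more types, and two issues. Section 7 discusses related work and Section 8 concludes. Appendix A lists the notation.

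## 2. The Negotiation Model

### 2.1 The Package Deal Procedure

There are $m$ pies, each of size $w_t=\delta^{t-1}$ in period $t$, where $0<\delta<1$. The deadline $n$ is odd. Agent $b$ makes an *offer* in each odd period and $a$ makes a *proposal* in each even period. A package in period $t$ is described by $a$'s shares $x\in[0,w_t]^m$. If it is accepted, $a$ gets $\theta\cdot x$ and $b$ gets $w_t-\beta\cdot x$. If nothing is accepted by period $n$, both get zero.

The weight vectors $\theta$ and $\beta$ have positive entries, normalised to sum to one. The vector $\beta$ is common knowledge. The type $\theta$ is known only to $a$ and is drawn from a finite set $\Theta$ according to a positive prior.

*Equilibrium* means perfect Bayesian equilibrium. Agent $b$ and every type of $a$ act optimally at every history, using lotteries with countable support. Agent $b$'s own moves leave its belief unchanged. It uses Bayes' rule after each move of $a$ that has positive probability under its current belief. After any other move it may hold any belief on $\Theta$, including belief in a type that it had ruled out.

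An equilibrium is *$b$-pure* if $b$ never randomises. A type is *live* at a history if $b$'s belief gives it positive probability. We often use the fact that an agent's payoff is the same after every action that it takes with positive probability.

The *guarantee* of an instance is
$$\liminf_{\delta\to1}\ \liminf_{n\to\infty}\ \inf\{b\text{'s payoff in an equilibrium}\}.$$
The *pure guarantee* is defined in the same way using $b$-pure equilibria. The phrase "for patient agents and a distant deadline" means for all $\delta$ close enough to 1 and, given $\delta$, all large odd $n$.

### 2.2 Single-Issue and Complete Information Benchmarks

On a single pie, backward induction gives $b$ the share $(1+\delta^n)/(1+\delta)$ in period 1, whatever its belief. So separate negotiation gives each agent $1/2$ in the limit.

For the package deal, put $\ell(x)=1-\beta\cdot x$ and
$$f_\theta(v)=\max\{\theta\cdot x: x\in[0,1]^m,\ \ell(x)\ge v\},\qquad f^t_\theta(V)=w_tf_\theta(V/w_t).$$
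The function $f_\theta$ is a concave, decreasing, piecewise linear bijection of $[0,1]$. Suppose that, from period $t$ on, type $\theta$ gets $u$ and $b$ gets $\pi$ against that type. Considering the type's expected shares gives
$$u\le f^t_\theta(\pi).\tag{1}$$

Let $B(\theta)$ maximise the strictly concave function $vf_\theta(v)$. This is $b$'s Nash bargaining payoff. For a set $T$ of types, let $B_T=\max_{\theta\in T}B(\theta)$. Put $M=1-\beta_{\min}$, where $\beta_{\min}$ is $b$'s smallest weight. The ratio $f_\theta(v)/(1-v)$ is nondecreasing, and it is constant on $[M,1)$. Hence $B(\theta)\ge1/2$, and $B(\theta)\le M$ if $m\ge2$.

Two steps of backward induction against a known type are described by
$$g_\theta(v)=f_\theta^{-1}\big(\delta f_\theta(\delta v)\big).$$
We have $g_\theta(v)>\delta v$. So, by concavity, the slope $\delta^2f_\theta'(\delta v)/f_\theta'(g_\theta(v))$ of $g_\theta$ lies in $(0,\delta^2]$. Thus $g_\theta$ has a unique fixed point $R_\theta$, and $v\ge g_\theta(v)$ implies $v\ge R_\theta$. The function $vf_\theta(v)$ takes equal values at $\delta R_\theta$ and $R_\theta$. As in Binmore, Rubinstein, and Wolinsky (1986), it follows that
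$$\delta R_\theta<B(\theta)<R_\theta.\tag{2}$$

## 3. The Best Case for the Uninformed Agent

This section adapts standard arguments to our setting. For nonempty $T\subseteq\Theta$ and odd $t$, define
$$H^T_n=w_n,\qquad H^T_t=w_t\max_{\theta\in T}g_\theta(H^T_{t+2}/w_{t+2}),$$
and write $H_t=H^\Theta_t$. By the properties of $g_\theta$, we have $H_t^T>H^T_{t+2}$, the ratio $H^T_t/w_t$ is nondecreasing in $t$, and
$$\big|H^T_t/w_t-\max_{\theta\in T}R_\theta\big|\le\delta^{n-t}.\tag{3}$$

**Theorem 1** *In every equilibrium, $b$ gets at most $H_t$ from the start of any odd period $t$. From the start of any even period $s$, each type $\theta$ gets at least $f^s_\theta(H_{s+1})$ and $b$ gets at most $H_{s+1}$.*

**Proof:** The claim is clear for period $n$. If it holds for period $s+1$, then in period $s$ agent $b$ accepts every proposal that leaves it more than $H_{s+1}$. This gives the bound for each type, and (1) gives the bound for $b$. In period $s-1$ each type can secure the same amount by rejecting, so by (1) agent $b$ gets at most $H_{s-1}$. □

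**Theorem 2** *From any period in which $b$'s belief is supported in $T$, the following strategies are part of an equilibrium, denoted $E(T)$.*

- *In even period $s$, each type in $\Theta$ proposes a favourite package among those that leave $b$ exactly $H^T_{s+1}$. Agent $b$ accepts a proposal if and only if it leaves $b$ at least that much.*
- *In odd period $t$, type $\theta$ accepts $x$ if and only if $\theta\cdot x\ge f^{t+1}_\theta(H^T_{t+2})$. Agent $b$ makes a best offer among those that leave it at least $H^T_{t+2}$. For $t=n$, both thresholds are zero.*

**Proof:** After a proposal that leaves it less than $H^T_{s+1}$, let $b$ be certain of a type attaining the maximum that defines $H^T_{s+1}$ (any type in $T$ if $s+1=n$). After other unexpected moves, leave its belief unchanged.

A rejected offer gives $b$ exactly $H^T_{t+2}$, so the restriction on its offers costs nothing. Its payoff is upper semicontinuous on the restricted set, so a best offer exists. That offer yields at most $H^T_t$. If $b$ is certain of the maximising type, the offer leaves $b$ exactly $H^T_t$ and that type accepts it. Hence $b$'s responses to proposals are optimal.

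A type whose proposal is rejected in period $s$ gets either at most $f^{s+1}_\theta(H^T_{s+1})$, by accepting the next offer, or $f^{s+2}_\theta(H^T_{s+3})$, if the deadline permits. Neither exceeds $f^s_\theta(H^T_{s+1})$, the second because $H^T_t/w_t$ is nondecreasing. So $a$'s proposals are optimal, and hence so are its responses. □

Thus $b$-pure equilibria exist. In $E(\Theta)$ agreement comes by period 2, and $b$'s payoff lies between $H_3$ and $H_1$. Its best equilibrium payoff therefore tends to $B_\Theta$. We now turn to its worst.

## 4. Negotiation with Two Types

The usual way to bound equilibrium payoffs (Shaked & Sutton, 1984) meets an obstacle here. Agent $b$ might make an offer that is very generous to one type, and be compensated when another type rejects it. With two types we show that $b$ would gain by shrinking such an offer.

**Theorem 3** *With at most two types and any number of issues, the guarantee is at least $\min_{\theta\in\Theta}B(\theta)\ge1/2$.*

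**Proof:** Fix $\delta$. Call the types $\theta^1,\theta^2$, use subscripts 1 and 2 for them, and assume $R_1\le R_2$. (For a single type, take $\mu_1=0$ throughout and use only Step 1.)

The *state* at the start of a period consists of $b$'s belief $(\mu_1,\mu_2)$, the types' payoffs $u_1,u_2$, and $b$'s payoff $\pi$. A *limit state* for period $t$ is a limit of period-$t$ states, taken at any histories of equilibria whose deadlines tend to infinity. States are bounded, so we pass to convergent subsequences freely. By Theorem 1 and (3), every limit state for an even period $s$ satisfies
$$u_2\ge N_s:=f^s_2(R_2w_{s+1}),\qquad \pi\le R_2w_{s+1}.\tag{4}$$

*Step 1: if $\mu_1=0$, both parts of (4) are equalities.* Let $c$ be the infimum of $\pi/w_t$ over odd $t$ and limit states for period $t$ with $\mu_1=0$.

Suppose $\mu_1\to0$ in even period $s$. By Markov's inequality, the posterior probability of type 1 after the proposal is at most $\sqrt{\mu_1}$ with probability at least $1-\sqrt{\mu_1}$. Since $b$ can reject, in the limit $\pi\ge cw_{s+1}$. By (1), $u_2\le f^s_2(cw_{s+1})$.

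Now suppose $\mu_1\to0$ in odd period $t$, and let $b$ offer $x$ with $\theta^2\cdot x>f_2^{t+1}(cw_{t+2})$. The probability of rejection tends to zero, since otherwise rejection would lead to a limit state with $\mu_1=0$ and $u_2\ge\theta^2\cdot x$. Hence $c\ge g_2(c)$, so $c\ge R_2$. This proves Step 1.

Let $U_t$ be the supremum of $u_1$ over limit states for period $t$ with $\mu_1>0$, or zero if there are none. For odd $t$, put
$$X_t=\min\big\{(f_1^t)^{-1}(U_{t+1}),\ R_2w_{t+2}\big\}.$$

*Step 2: every limit state for odd period $t$ has $\pi\ge X_t$.* Let $b$ offer $x$ with $\theta^1\cdot x>U_{t+1}$. If the probability of rejection does not vanish, the limit state after rejection has $\mu_1=0$, by the definition of $U_{t+1}$. By Step 1, rejection then gives $b$ the payoff $R_2w_{t+2}$. Taking the supremum over such $x$ proves the claim.

*Step 3: $U_t\le f^t_1(X_t)$ for odd $t$.* Suppose a limit state has $\mu_1>0$ and $u_1>f^t_1(X_t)\ge U_{t+1}$. In each approximating state, choose an equilibrium offer that gives type 1 at least its average payoff. Let these offers converge to $x$.

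Type 1's probability of rejecting them tends to zero, since otherwise its limiting payoff would be at most $U_{t+1}$. So $\theta^1\cdot x>f^t_1(X_t)$, which implies
$$Z:=w_t-\beta\cdot x<X_t\le R_2w_{t+2}.$$
By Step 2, the total probability of rejection does not vanish. Hence $\mu_2>0$, and rejection leads to a limit state to which Step 1 applies. As type 2 is willing to reject, $\theta^2\cdot x\le N_{t+1}$. Also,
$$\pi\le\mu_1Z+\mu_2R_2w_{t+2}.$$

Let $b$ offer $(1-\epsilon)x$ instead, with $\epsilon>0$ so small that this is worth more than $U_{t+1}$ to type 1. Type 1 accepts with probability tending to one. By (4), type 2 eventually rejects for sure. By Step 1, the deviation yields $\mu_1(Z+\epsilon\,\beta\cdot x)+\mu_2R_2w_{t+2}>\pi$ in the limit. This is a contradiction.

*Step 4: $U_s\le f^s_1(X_{s+1})$ for even $s$.* Consider a limit state with $\mu_1>0$. In each approximating state, choose a proposal that type 1 makes with positive probability, and at least as often as type 2 does. This proposal does not lower $\mu_1$. If $b$ is willing to accept it, then by Step 2 it leaves $b$ at least $X_{s+1}$ in the limit. If $b$ rejects it, Step 3 applies. In both events type 1 gets at most $f^s_1(X_{s+1})$ in the limit.

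By Step 4, $\chi=\inf_tX_t/w_t$ satisfies $\chi\ge\min\{g_1(\chi),\delta^2R_2\}$. Hence $\chi\ge\min\{R_1,\delta^2R_2\}\ge\delta^2R_1$. Step 2 for $t=1$ and (2) complete the proof. □

## 5. Negotiation with Three or More Types

Step 3 above works because $b$'s payoff is pinned down once the softer type has revealed itself. A third, still softer type removes this property for the other two. We use the resulting freedom to hold $b$'s payoff constant going backwards in time, while the pies grow.

In this section $m\ge2$, $T$ is a finite set of types with $B_T<M$, and $\mu$ is a positive distribution on $T$. Let $e$ be the unit vector of an issue of weight $\beta_{\min}$. We take $\Theta=T\cup\{\sigma\}$, where
$$\sigma=(1-\eta)e+\eta\beta,\qquad 0<\eta\le1/5.$$
We call $\sigma$ a *modest* type, since it mainly wants the issue that $b$ values least. For $v\le M$ we have $f_\sigma(v)=1-\eta v$. Hence $B(\sigma)=M$ and $f_\sigma(M)\ge1-\eta$.

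Write $F^t_\theta=f^{t+1}_\theta(H_{t+2})$ for what type $\theta$ gets in $E(\Theta)$ by rejecting in period $t$. It is nonincreasing in $t$. Let $K$ be odd, and let $n$ be so large that $\delta^{n-K-2}\le1-\delta$. By (2) and (3), as $\delta\to1$,
$$F^t_\theta/w_t\to f_\theta(M),\qquad H^{T'}_{t+2}/w_t\to B_{T'}\quad(\emptyset\ne T'\subseteq\Theta),\tag{5}$$
uniformly in $K$, in such $n$, and in odd $t\le K$.

### 5.1 Two Ways of Answering an Offer

A *continuation* of an offer is a $b$-pure equilibrium of the game that follows it. We need two kinds.

A *menu* is a finite, possibly empty, set $Y\subset[0,1)^m$. Fix a favourite element $y_\theta$ of $Y$ for each $\theta\in T$. If $Y$ is empty, every type is deemed to prefer the offer to the menu. We say that $Y$ is *admissible at* $x\in[0,1]^m$ if, for each $\theta\in T$:

1. some package in $Y\cup\{x\}$ is worth more than $f_\theta(M)$ to $\theta$; and
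2. if $\theta\cdot y_\theta\ge\theta\cdot x$, then $\ell(y_\theta)>B(\theta)$.

Admissibility persists when $x$ is replaced by a package that all types in $T$ like at least as much. The menu is *strictly admissible* if, in addition, no type is indifferent between $x$ and $y_\theta$. In that case, let $\mathrm{val}(x,Y)$ be the $\mu$-average of $\ell$ at the package that each type prefers. Strict admissibility holds on an open set of $x$, on which $\mathrm{val}$ is continuous.

**Closing.** Let $b$ offer $w_tx$ in period $t\le K$, and let $Y$ be admissible at $x$, with all coordinates in $Y$ below $1-\eta$.

- Each $\theta\in T$ accepts if it prefers $x$ to $y_\theta$ and rejects if it prefers $y_\theta$. An indifferent type may use any probabilities.
- A type in $T$ that rejects with positive probability then proposes $w_ty_\theta$, and $b$ accepts.
- Should $b$ reject such a proposal $w_ty$, play follows $E(T_y)$, where $T_y=\{\theta\in T:B(\theta)<\ell(y)\}$.
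- All other proposals are treated as in $E(\Theta)$. Type $\sigma$ responds and proposes as in $E(\Theta)$. A type that should have accepted makes a best proposal, and an unexpected rejection leaves the belief unchanged.

For $\delta$ close to 1 the proposals are feasible, and this is a continuation. Indeed, by condition 2 the belief after $w_ty$ is supported in $T_y$. By (5), accepting gives $b$ the payoff $w_t(\delta-\beta\cdot y)>H^{T_y}_{t+2}$, so accepting is optimal. A proposal outside the prescribed ones gives type $\theta$ at most $F^t_\theta$. By condition 1 and (5), the types in $T$ do better than this. By (5), $\sigma$ prefers $F^t_\sigma$ to every prescribed proposal. If $Y$ is strictly admissible, then $b$'s payoff under belief $\mu$ lies between $w_t(\mathrm{val}(x,Y)-(1-\delta))$ and $w_t\,\mathrm{val}(x,Y)$.

**Waiting.** Let $b$ offer $z$ in period $t$. Let $Q$ be a $b$-pure equilibrium from period $t+2$ with belief $\mu$. Suppose $Q$ gives each $\theta\in T$ at least $\max\{\theta\cdot z,F^t_\theta\}$ and gives $\sigma$ at most $F^t_\sigma$.

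All types in $T$ reject $z$ and then demand everything. Agent $b$ rejects this demand, holds belief $\mu$, and $Q$ is played. Other proposals are treated as in $E(\Theta)$, and $\sigma$ responds and proposes as in $E(\Theta)$. The assumptions on $Q$ make this a continuation.

In both continuations $\sigma$ never makes a proposal prescribed for $T$. So both are valid when $b$'s belief at the time of the offer is $\mu$. They are also valid when it is $P_p$, the distribution that gives probability $p$ to $\sigma$ and $(1-p)\mu(\theta)$ to each $\theta\in T$.

### 5.2 Holding Down the Uninformed Agent

Call $V$ *enforceable* in period $t$, under a given belief, if every offer has a continuation that gives $b$ at most $V$. In that case, any offer with a continuation that gives $b$ at least $V$ is the first move of a $b$-pure equilibrium. For $v_0\in(0,1)$, consider the following condition.

$C_1$. Suppose $x\in[0,1]^m$ has $\ell(x)\ge v_0$ and $\theta\cdot x\ge f_\theta(B_T)$ for all $\theta\in T$. Then there are $\theta\in T$ and $y\in[0,1]^m$ such that $\theta$ strictly prefers $y$ to $x$, every other type in $T$ strictly prefers $x$ to $y$, and $\ell(y)>\max\{B(\theta),\ell(x)\}$.

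**Theorem 4** *If $C_1$ holds, there is a modest type $\sigma$ such that, for all $\delta$ close enough to 1, all odd $K$ with $w_K\le v_0$, and all large odd $n$:*

*(a) $\max\{v_0w_t,w_K\}$ is enforceable under $\mu$ in every odd period $t\le K$;*

*(b) $v_0+p$ is enforceable under $P_p$ in period 1, for every $p\in(0,1)$.*

**Proof:** *Step 1: for every $(x,v)\in[0,1]^m\times[v_0,1]$, some menu $Y$ is strictly admissible at $x$ and has $\mathrm{val}(x,Y)\ne v$.*

First suppose $\theta\cdot x<f_\theta(B_T)$ for some $\theta\in T$. Choose $\lambda\in(B_T,M)$ such that $\theta\cdot x<f_\theta(\lambda)$ still holds. For each type $\theta'\in T$ take a package $z_{\theta'}$ attaining $f_{\theta'}(\lambda)$, and let $Y$ consist of the packages $(1-\epsilon)z_{\theta'}$. For all small $\epsilon>0$ this menu is strictly admissible, and the same nonempty set of types prefers it to $x$. So $\mathrm{val}(x,Y)$ increases strictly with $\epsilon$, and some $\epsilon$ will do.

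Otherwise the empty menu is strictly admissible and has value $\ell(x)$. If this equals $v$, take $y$ from $C_1$ and scale it down slightly. Then $\{y\}$ is strictly admissible and has a larger value.

*Step 2: a finite cover.* Fix $(x^0,v^0)$ and its menu $Y$ from Step 1. We choose a neighbourhood of $(x^0,v^0)$ of one of two kinds.

If $\mathrm{val}(x^0,Y)<v^0$, choose a *low* neighbourhood. On it $Y$ is strictly admissible, condition 1 holds with a fixed margin, and $\mathrm{val}(x,Y)<v$.

If $\mathrm{val}(x^0,Y)>v^0$, then $x^0$ is not the all-ones vector $\mathbf 1$, whose value is zero. Choose $\zeta\in(0,v_0)$ such that $1-\zeta$ exceeds all coordinates in $Y$ and all $\theta\cdot x^0$ with $\theta\in T$. Put
$$x(\tau)=(1-\tau)x^0+\tau(1-\zeta)\mathbf 1.$$
Every type in $T$ gains strictly as $\tau$ increases. Fix $\tau_0>0$ so small that $Y$ is strictly admissible at $x(\tau_0)$, with value above $v^0$. Choose a *high* neighbourhood on which
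$$\mathrm{val}(x(\tau_0),Y)>v,\qquad \theta\cdot x(\tau_0)>\theta\cdot x\quad(\theta\in T)\tag{6}$$
hold with a fixed margin.

By compactness, finitely many neighbourhoods cover $[0,1]^m\times[v_0,1]$. None of them depends on $\eta$ or $\delta$. The coordinates of their menus, and of their packages $x(\tau)$ with $\tau\in[\tau_0,1]$, are bounded away from 1. Choose $\eta$ so that all these coordinates are below $1-2\eta$. Then take $\delta$ close to 1 in comparison with the finitely many margins.

*Step 3: backward induction.* The number $w_K$ is enforceable in period $K$, using $E(\Theta)$. Any number above an enforceable one is enforceable. So for (a) it suffices to show that if $V=vw_t$, with $v\in[v_0,1]$, is enforceable in period $t+2\le K$, then it is enforceable in period $t$.

Let $b$ offer $w_tx$. If $(x,v)$ lies in a low neighbourhood, closing gives $b$ less than $V$.

Suppose it lies in a high neighbourhood. Consider the offer $w_{t+2}x(\tau)$ in period $t+2$, followed by closing with $Y$. For $\tau=\tau_0$ this gives $b$ more than $V$, by (6). For $\tau=1$ all types in $T$ accept, and $b$ gets $\zeta w_{t+2}<V$. As $\tau$ increases, each type switches at most once from rejection to acceptance. At a switch it is indifferent, so its acceptance probability can be raised continuously from 0 to 1. Hence some $\tau$ and some acceptance probabilities give $b$ exactly $V$.

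Since $V$ is enforceable in period $t+2$, this offer and continuation form the path of an equilibrium $Q$. By (5), (6), and condition 1, $Q$ gives each $\theta\in T$ at least $\max\{w_t\theta\cdot x,F^t_\theta\}$. It gives $\sigma$ at most $\max\{(1-2\eta)w_{t+2},F^{t+2}_\sigma\}\le F^t_\sigma$. So waiting for $Q$ is a continuation of the offer $w_tx$, and it gives $b$ exactly $V$. This proves (a).

The continuations built for period 1 remain valid under $P_p$, where they give $b$ at most $(1-p)v_0+p$. This proves (b). □

**Corollary 1** *In the setting of Theorem 4 with prior $P_p$, every number in $[v_0+p,H_3]$ is $b$'s payoff in some $b$-pure equilibrium.*

**Proof:** Let $b$ offer $\tau\mathbf 1$ in period 1, followed by $E(\Theta)$, with indifferent types allowed to mix in response to this offer. As $\tau$ goes from 0 to 1, $b$'s payoff passes through every value from $H_3$ to 0. Apply Theorem 4(b). □

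### 5.3 Losing Almost Everything

We now verify $C_1$ under the following condition on $b$'s weights, where $\beta(S)$ is the total weight of the issues in $S$.

$C_2$. The issues can be partitioned into blocks $S_1,\dots,S_q$ with $\beta_{\min}<\beta(S_j)\le1/2$ for every $j$.

For example, $C_2$ holds if $m\ge4$, no weight exceeds $1/2$, and the smallest weight is unique. To see this, merge the two lightest issues and leave the others as singletons.

For $\rho>0$, the *block type* $\theta^j$ has weights proportional to $\beta_c$ for $c\in S_j$ and to $\rho\beta_c$ for $c\notin S_j$.

**Theorem 5** *Assume $C_2$ and let $v_0\in(0,1)$. Let $T$ consist of the block types and, optionally, one given type $\theta^*$ with $B(\theta^*)<M$. For all small $\rho$, we have $B_T<M$ and $C_1$ holds.*

**Proof:** Take $2\rho<\min\{\beta_{\min},v_0/m\}$. If $\theta^*$ is present, also take $2\rho\max_c(\theta^*_c/\beta_c)<\min_c(\theta^*_c/\beta_c)$. We measure the utilities of block types before normalisation.

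The frontier of $\theta^j$ equals $1-v$ for $v\ge1-\beta(S_j)$ and has slope $-\rho$ to the left of that point. Hence $B(\theta^j)=1-\beta(S_j)<M$.

Let $x$ be as in $C_1$. Since $\ell(x)\ge v_0$, some block has $\sum_{c\in S_j}\beta_c(1-x_c)>2\rho$. Put $d=\sum_{c\notin S_j}\beta_cx_c$. If $d=0$, then another block type gets at most $\rho$ from $x$. This is less than its frontier value $\beta_{\min}$ at $M$, contrary to the assumption on $x$. So $d>0$.

Form $y$ from $x$ by removing all shares outside $S_j$ and adding shares inside $S_j$ of total $\beta$-weight $2\rho d$. Then $\ell(y)>1-\beta(S_j)=B(\theta^j)$ and $\ell(y)>\ell(x)$. Type $\theta^j$ gains $2\rho d$ and loses $\rho d$. Any other block type gains $2\rho^2d$ and loses at least $\rho d$. By the choice of $\rho$, type $\theta^*$ also loses more than it gains. □

**Theorem 6** *For every $\epsilon>0$ there is an instance with three issues and three types that has the following $b$-pure equilibrium, for patient agents and a distant deadline. Each agent's ex ante payoff is at most $\epsilon$. With probability at least $1-\epsilon$, there is no agreement until the pies have shrunk to size at most $\epsilon$.*

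**Proof:** Let $\gamma=\min\{\epsilon/5,1/10\}$ and $\beta=(\gamma,\frac12-\gamma,\frac12)$. Use the blocks $\{1,2\}$ and $\{3\}$, with $\mu$ uniform on the two block types. Apply Theorems 5 and 4 with $v_0=p=\gamma/2$. Then $\gamma$ is enforceable under $P_p$ in period 1, and under $\mu$ in every odd period up to $K$.

Choose an odd $t^*$ with $4\gamma\le w_{t^*}\le5\gamma$, so that $1<t^*<K$. For a block type every ratio $\theta_c/\beta_c$ is at most 2, so $f_\theta(M)\le2\gamma$. By (5), for odd $t\le t^*$ we have $F^t_\theta<3\gamma$ for the block types and $F^t_\sigma>3\gamma$.

In period $t^*$, let $b$ offer $3\gamma\mathbf 1$, followed by $E(\Theta)$. Both block types accept, and $b$ gets $w_{t^*}-3\gamma\ge\gamma$. So this offer begins an equilibrium from period $t^*$ with belief $\mu$.

In each earlier odd period, let $b$ offer $\mathbf 0$, followed by waiting for the equilibrium already built. In periods after the first, this again gives $b$ the payoff $w_{t^*}-3\gamma$. In period 1 it gives $(1-p)(w_{t^*}-3\gamma)+pH_3\ge\gamma$. So we obtain an equilibrium of the whole game. In it $b$ gets at most $2\gamma+p$, $a$ gets at most $3\gamma+p$, and only $\sigma$ agrees before $t^*$. □

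In this instance $b$'s limiting payoffs against the three types, if they were known, would be $1/2$, $1/2$, and $1-\gamma$. The next result shows that $b$ can also lose its share when it is almost sure of its opponent.

**Theorem 7** *Assume $C_2$, and let $\theta^*$ be any type with $B(\theta^*)<M$. For every $\epsilon\in(0,1)$ there is a prior, with finite support and probability at least $1-\epsilon$ on $\theta^*$, such that the following holds for patient agents and a distant deadline. Every number in $[\epsilon,M-\epsilon]$ is $b$'s payoff in some $b$-pure equilibrium, and no equilibrium gives $b$ more than $M+\epsilon$.*

**Proof:** Apply Theorem 5 and Corollary 1 with $v_0=p=\epsilon/2$ and $\mu(\theta^*)=1-\epsilon/2$. By (2) and (3), $H_1$ and $H_3$ tend to $M$. The last claim follows from Theorem 1. □

## 6. Negotiation over Two Issues

Now let $m=2$ and $\beta_1\ge\beta_2$, so that $M=\beta_1$. Define
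$$\varphi=\beta_1+\frac1{2\beta_1}-1.$$
This is at most $1/2$. Its minimum is $\sqrt2-1$, attained at $\beta_1=1/\sqrt2$.

**Theorem 8** *With two issues, any finite set of types, and any prior, the pure guarantee is at least $\varphi$.*

**Proof:** Consider a $b$-pure equilibrium. Call a type *soft* if $\theta_2\ge\theta_1$ and *hard* otherwise. Write $L_s=w_s-w_{s+1}$, and call $\beta\cdot x$ the *cost* of $x$. For a given cost, a soft type does best by taking issue 2 first.

*Step 1: histories at which all live types are soft.* We prove two claims by backward induction.

- From odd period $t$, agent $b$ gets at least $\beta_1w_t$ and some live type gets at most $\theta_2w_t$.
- From even period $s$, some live type gets less than $\theta_2w_{s-1}$.

In period $n$, agent $b$ gets $w_n$ and the live types get nothing. In even period $s$, take a proposal made with positive probability. If $b$ rejects it, the claim for $s+1$ supplies the required type. If $b$ accepts it, then it leaves $b$ at least $\beta_1w_{s+1}$. So a type that makes it gets at most $\theta_2w_s+\theta_1L_s<\theta_2w_{s-1}$.

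In odd period $t<n$, the claim for $t+1$ shows that the offer $(0,w_t)$ is accepted for sure. So $b$ gets at least $\beta_1w_t$. If its actual offer is accepted for sure, that offer costs at most $\beta_2w_t$ and gives each live type at most $\theta_2w_t$. Otherwise the claim for $t+1$ supplies the required type.

*Step 2: soft types do not wait to be left alone.* Fix an even period $K$. By (2) and (3), for large $n$ we have $H_{s+1}<\beta_1w_s$ for all even $s\le K$. By Theorem 1, every type then gets at least $\theta_2w_s$ from period $s$. Hence play from such a period cannot reach, with positive probability, a history in period $s+2$ at which all live types are soft. For by Step 1, one of the types following that path would get less than $\theta_2w_{s+1}$.

*Step 3: a bound for hard types.* Fix $\kappa\in(1/2,1)$. For even $s\le K$, put $\kappa_s=\kappa w_s+(1-\kappa)w_K$. For hard $\theta$, define
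$$c_s(\theta)=\begin{cases}\kappa_s&\text{if }\theta_1\le\beta_1,\\ \max\{\theta\cdot x:x\in[0,w_s]^2,\ \beta\cdot x\le\kappa_s\}&\text{if }\theta_1>\beta_1.\end{cases}$$
Then $\kappa_s\le c_s(\theta)\le w_s$. The ratio $c_s(\theta)/w_s$ is at least $\kappa>\theta_2=f_\theta(\beta_1)$ in the first case, and at least $f_\theta(1-\kappa)>f_\theta(\beta_1)$ in the second. So for $\delta$ close to 1, independently of $K$,
$$\delta\kappa>1/2,\qquad \delta\,c_s(\theta)/w_s>f_\theta(\delta^2\beta_1).\tag{7}$$
Also $\kappa_s-\kappa_{s+2}=\kappa(1+\delta)L_s\ge L_s$. Adding $L_s\mathbf 1$ to a package therefore shows that
$$c_s(\theta)\ge c_{s+2}(\theta)+L_s.\tag{8}$$

We prove the following by backward induction over even $s\le K$.

$(I_s)$ If some hard type is live at the start of period $s$, then some live hard type $\theta$ gets at most $c_s(\theta)$.

This holds for $s=K$, because $c_K(\theta)=w_K$. For odd $t<K$ and a nonempty set $D$ of hard types, define
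$$C_t(D)=\min\{\beta\cdot x:x\in[0,w_t]^2,\ \theta\cdot x\ge c_{t+1}(\theta)\text{ for all }\theta\in D\}.\tag{9}$$

Suppose $(I_{t+1})$ holds and $D$ is the set of live hard types in period $t$. An offer that satisfies the constraints of (9) strictly is accepted for sure by every type in $D$. There are such offers with cost arbitrarily close to $C_t(D)$. If soft types reject, $b$ gets at least $\beta_1w_{t+2}$ by Step 1, and by (7) this exceeds $w_t-C_t(D)$. Therefore
$$b\text{ gets at least }w_t-C_t(D)\text{ from period }t.\tag{10}$$

Now assume $(I_{s+2})$ and put $t=s+1$. Take a proposal that a live hard type makes with positive probability in period $s$. Let $D$ be the set of hard types that are live after it. There are three cases.

- Agent $b$ accepts. By (10), the proposal costs at most $C_t(D)+L_s$.
- Agent $b$ rejects, and its next offer is accepted for sure. By (10), that offer costs at most $C_t(D)$.
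- Agent $b$ rejects, and its next offer is rejected with positive probability. By Step 2 a hard type remains live, so $(I_{s+2})$ and (8) give $(I_s)$.

In the first two cases all types in $D$ receive the same package $y\in[0,w_s]^2$, which costs at most $C_t(D)+L_s$. Suppose for a contradiction that $\theta\cdot y>c_s(\theta)$ for every $\theta\in D$. By (8), the vector $y'=y-L_s\mathbf 1$ satisfies the type constraints of (9) strictly. It costs at most $C_t(D)$ and its coordinates are at most $w_t$, though they may be negative.

Let $x$ attain the minimum in (9). If both its coordinates were positive, we could move slightly towards $y'$ and then scale down, obtaining a cheaper feasible package. So every minimiser has a zero coordinate. We cannot have $x_1=0$, because $\theta_2w_t<w_t/2<\kappa_{t+1}$ by (7). Hence $x=(x_1,0)$.

Moving from $x$ in the direction $(-\beta_2,\beta_1)$ preserves the cost and does not hurt any type with $\theta_1\le\beta_1$. Since no minimiser has both coordinates positive, some $\theta\in D$ with $\theta_1>\beta_1$ has a tight constraint. For this type, $\theta_1x_1=c_{s+2}(\theta)\le\theta_1\kappa_{s+2}/\beta_1$, so $C_t(D)\le\kappa_{s+2}$. Then $y$ costs at most $\kappa_s$, which gives $\theta\cdot y\le c_s(\theta)$. This contradiction proves $(I_s)$.

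*Step 4: the first period.* If there are no hard types, Step 1 gives $b$ at least $\beta_1\ge\varphi$. Otherwise put
$$x_1=\min\{w_2,\kappa_2/\beta_1\},\qquad x_2=2\kappa_2-x_1.$$
Then $x_1\ge\kappa_2\ge x_2\ge0$. So $x$ is worth at least $\kappa_2$ to each hard type, and it costs at least $\kappa_2$. For $\theta_1>\beta_1$, the package defining $c_2(\theta)$ has first coordinate $x_1$ and cost $\kappa_2$, so $x$ dominates it. Thus $x$ is feasible in (9) for $t=1$, and by (10) agent $b$ gets at least $1-\beta\cdot x$.

Let $n\to\infty$, then $K\to\infty$, then $\delta\to1$, and finally $\kappa\to1/2$. The package $x$ tends to $\big(\frac1{2\beta_1},1-\frac1{2\beta_1}\big)$, so $1-\beta\cdot x$ tends to $\varphi$. □

**Theorem 9** *For two issues, every $\beta$, and every $\epsilon>0$, there is an instance with at most three types whose pure guarantee is at most $\varphi+\epsilon$.*

**Proof:** If $\beta_1=1/2$, then $\varphi=1/2$ and the single type $\theta=\beta$ will do. Assume $\beta_1>1/2$ and, without loss of generality, $\varphi+\epsilon<\beta_1$. Let $v_0=\varphi+\epsilon/2$. For small $\rho>0$, let $T$ consist of
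$$\theta^1=(1-\rho,\rho),\qquad\theta^2=(\tfrac12+\rho,\tfrac12-\rho).$$
Then $B(\theta^1)=1/2$ and $B(\theta^2)=\beta_1/(1+2\rho)=B_T<M$, with $f_{\theta^2}(B_T)=1/2$.

Let $x$ be as in $C_1$. From $\theta^2\cdot x\ge1/2$ we get $x_1+x_2\ge1-2\rho$. Hence
$$v_0\le\ell(x)\le\varphi+2\rho\beta_2+(\beta_1-\beta_2)\Big(\frac1{2\beta_1}-x_1\Big).$$
For $\rho$ small enough, independently of $x$, this forces $x_1+2\rho<1/(2\beta_1)$, and so $x_2>0$.

Take $y=(x_1+2\rho x_2,0)$. Type $\theta^1$ strictly prefers $y$ to $x$, and $\theta^2$ strictly prefers $x$ to $y$. Moreover, $\ell(y)>1/2=B(\theta^1)$, and $\ell(y)>\ell(x)$ because $2\rho\beta_1<\beta_2$. So $C_1$ holds, and Corollary 1 with $p=\epsilon/2$ completes the proof. □

**Corollary 2** *The infimum of the pure guarantee, over instances with at most $r$ types and at most $m$ issues, is given by Table 1. For the guarantee over all equilibria, the entries $1/2$ and $0$ are the same and $\sqrt2-1$ is an upper bound.*

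**Proof:** With one issue there is only one normalised type, and the guarantee is $1/2$. The rest follows from Theorems 3, 6, 8, and 9. □

## 7. Related Work

Inderst (2000) compares procedures under complete information. Bac and Raff (1996) show that issue-by-issue negotiation can arise when a discount factor is private. That kind of uncertainty matters even for one pie, whereas uncertainty about weights, as in Fatima et al. (2006), matters only once pies are bundled. An, Gatti, and Lesser (2009) compute equilibria with a deadline and two types, for an uncertain reserve price.

For bargaining over a price with an infinite horizon, Grossman and Perry (1986) bound all equilibrium prices by the complete information ones; see also Ausubel, Cramton, and Deneckere (2002). There, all types rank the offers of a given period in the same order. Theorem 3 obtains the lower bound without such an order, and Theorems 6 and 9 show that it does not extend to three types.

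The closest work on privately known weights is by Pęski. He studies a heterogeneous pie in a war of attrition with behavioural types (Pęski, 2019). A player whose preferences are known then offers the menu of all divisions that leave it half. For a good and a transfer, he shows that allowing arbitrary mechanisms as offers gives a unique equilibrium outcome (Pęski, 2022). Jackson, Sonnenschein, and Xing (2016) obtain efficiency in all equilibria when offers are rich enough and the total surplus is sufficiently well known. Whitmeyer (2026) compares joint and separate sales when a seller posts menus over many goods. These results use offers richer than a single package. Our results quantify what can be lost when each offer is a single package.

Large sets of equilibrium payoffs are known for infinite-horizon price bargaining (Ausubel & Deneckere, 1989; Tsoy, 2018). They are also known for finitely repeated games with a small probability of specially designed types (Fudenberg & Maskin, 1986). Theorem 7 is in the latter spirit, but its added types differ only in their weights, and $b$ would get at least half against each of them if the type were known.

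Several of our tools are borrowed. Theorem 2 uses the optimistic conjectures of Rubinstein (1985). Theorem 3 builds on the method of Shaked and Sutton (1984), and the recursion on enforceable payoffs follows the approach of Abreu, Pearce, and Stacchetti (1990). Our constructions let $b$ return to a type that it had ruled out. Madrigal, Tan, and Werlang (1987) show that forbidding such beliefs can leave a game without a sequential equilibrium.

## 8. Conclusions and Future Work

This paper asked how much of the half that separate negotiation secures is kept by an uninformed agent under the package deal. For patient agents, a distant deadline, and a common discount factor, the agent keeps all of it when there are two types. With three types and three issues, both agents can lose almost everything. With two issues, an agent that does not randomise is guaranteed $\sqrt2-1$ of its total value, and no more in the worst case. Since good equilibria for $b$ also exist, the case for the package deal under uncertainty depends on which equilibrium is played.

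Three questions remain open. First, we have not determined the two-issue guarantee when $b$ may randomise. Second, our lower bounds hold under any refinement of beliefs, but we have not shown that the constructions survive a ban on returning to discarded types. Third, discount factors that differ across issues may change the thresholds in Table 1.

## Appendix A. Summary of Notation

- $a,b$: the informed and the uninformed agent.
- $\theta,\beta$: their weight vectors.
- $\Theta,\sigma$: the set of types, and the modest type.
- $n,m,\delta,w_t$: the deadline, number of issues, discount factor, and pie size in period $t$.
- $\ell(x)$: $b$'s utility when $a$ takes $x$ from pies of size one.
- $f_\theta,f^t_\theta$: the utility frontier for pies of size one and of size $w_t$.
- $B(\theta),R_\theta$: $b$'s Nash payoff and stationary alternating-offers payoff against $\theta$.
- $M$: one minus $b$'s smallest weight.
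- $E(T),H^T_t$: the equilibrium of Theorem 2 and its thresholds.
- $F^t_\theta$: type $\theta$'s payoff from rejecting in period $t$ of $E(\Theta)$.
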